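# Asymptotic normality of the $C_p$ smoothing parameter of penalized splines for almost all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized splines with penalty order $q$ are considered under a regular fixed design, a sufficiently fine set of $o(n)$ knots and i.i.d. errors with four moments. Let the regression function be any element of the Sobolev space $W^q[0,1]$ other than a polynomial of degree less than $q$. The smoothing parameter selected by Mallows' $C_p$, GCV or AIC is shown to be asymptotically normal, and asymptotically independent of the restricted maximum likelihood choice, outside a deterministic set of sample sizes. This set has $O(N^{1-1/(8q+2)}\log^4N)$ elements up to $N$, and the exponent cannot be improved. If the squared bias is regularly varying, no sample size has to be excluded and the variance constant is explicit. The limit stated for $C_p$ in Krivobokova (2013) is shown to hold if and only if the squared bias is regularly varying with index two.

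*Keywords:* Exceptional set; Generalized cross-validation; Maximum likelihood; Natural boundary conditions; Oracle parameters.

## 1 Introduction

The smoothing parameter of a spline estimator is usually chosen by minimizing an estimate of the risk (Craven and Wahba, 1979) or by maximizing a restricted likelihood (Wahba, 1985). The first method gives asymptotically optimal loss under very weak conditions on the regression function (Li, 1986). Results on the selected parameter itself need more structure. For kernel estimators, asymptotic normality is known when the bias follows a power law; see Rice (1984), Härdle et al. (1988) and, for densities with jumps and kinks, van Es (1992). Maillard (2021) studies cross-validation of series estimators under monotone squared Fourier coefficients. Smoothing splines are treated by Kou (2004) under regularity conditions, and by Speckman and Sun (2001), part of whose results require natural boundary conditions according to Krivobokova (2013).

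The most general statement for splines that I know of is Theorem 3 of Krivobokova (2013), which is also used in Serra and Krivobokova (2017). It gives a normal limit for each of the two selectors, for every $f\in W^q[0,1]$, with variance constants that do not depend on $f$. Its $C_p$ part rests on equations (13) and (14) of that paper, which are obtained by subtracting two expansions with the same leading term. These equations do not hold in general. For cubic splines the stated variance is already too small for $f(x)=\sin(2\pi x)$, and for some $f\in W^q[0,1]$ even consistency fails.

This article determines what holds on the whole Sobolev class. Under assumptions (A1)–(A3) below, which exclude only those $f$ that the penalty annihilates, three results are proved.

1. For every $f$, the two selectors are jointly asymptotically normal and independent outside a polynomially sparse set of sample sizes. The variance of the $C_p$ selector can be estimated from the data. No boundary, self-similarity or unimodality condition is imposed.
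2. If the squared bias is regularly varying, which is the case for all $f\in W^{2q}[0,1]$, the exceptional set is empty. The earlier variance constant is the smallest possible one, and the functions for which it is correct are characterized.
3. The bound on the size of the exceptional set is sharp up to logarithmic factors.

The main idea is that the $C_p$ selector lies between the oracle parameters for two slightly different sample sizes. The oracle is monotone in the sample size, so it passes each degenerate point of the risk only once. Analyticity limits the number of such points. The comparison step is the monotonicity principle of Topkis (1978), and the counting by polynomial approximation is in the spirit of Yomdin (1983).

Section 2 gives the setting and Section 3 the results. Section 4 discusses cubic splines and Section 5 concludes. All proofs are in the Appendix.

## 2 Penalized splines

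The observations are
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with i.i.d. errors of mean zero, variance $\sigma^2>0$ and finite fourth moment. Fix $q\in\mathbb N$, and put $a=1/(2q)$ and $|g|^2=\int_0^1\{g^{(q)}\}^2$. The estimator minimizes
$$\frac1n\sum_{i=1}^n\{Y_i-g(x_i)\}^2+\lambda|g|^2\tag{2}$$
over the space $\mathcal S$ of splines of degree $2q-1$ with $k$ simple inner knots. The assumptions are as follows.

**(A1)** $x_i=Q\{(2i-1)/(2n)\}$, where $Q$ is the quantile function of a continuous, strictly positive density $\rho$ on $[0,1]$.

**(A2)** The knot spacings are at most $\mathrm{const}/k$, with $k\ge\mathrm{const}\,n^{1/(2q)}$ and $k=o(n)$.

**(A3)** $f\in W^q[0,1]$ and $|f|>0$.

Assumption (A1) makes the regularity of the design density explicit. Assumption (A2) includes the equidistant knots with $k=\mathrm{const}\,n^\nu$, $1/(2q)<\nu<1$, of Krivobokova (2013).

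Write $\mathbf f=\{f(x_i)\}_{i\le n}$, and let $S=S_\lambda$ be the smoothing matrix. Its eigenvectors do not depend on $\lambda$. Its nonzero eigenvalues have the form $(1+\lambda\nu)^{-1}$ with $\nu\ge0$, and exactly $q$ of them equal one. Functions of $\lambda$ are also regarded as functions of $t=\log\lambda$, and **a dot denotes differentiation in $t$**. Thus $\dot S=-S(I-S)$.

Let $H=L^2(\rho)$. It has an orthonormal basis $(\phi_j)$ in $W^q[0,1]$ with $\int\phi_j^{(q)}g^{(q)}=\nu_j\langle\phi_j,g\rangle_H$ for all $g\in W^q[0,1]$, where $0=\nu_1=\dots=\nu_q<\nu_{q+1}\le\cdots$. Weyl's law (see Birman and Solomyak, 1980) states that
$$\nu_j\sim\{c(\rho)j\}^{2q},\qquad c(\rho)=\pi\Big/\int_0^1\rho^{a}.\tag{3}$$
In Krivobokova (2013) the integral is printed in the numerator; the two versions agree for the uniform design. With $\theta_j=\langle f,\phi_j\rangle_H$ and $s_j=(1+\lambda\nu_j)^{-1}$, the limiting squared bias is
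$$B(\lambda)=\sum_j\theta_j^2(1-s_j)^2.$$

## 3 Smoothing parameter estimation

### 3.1 The selectors

Let $\mathrm{RSS}=\|(I-S)Y\|^2$. The estimator $\hat\lambda_f$ is any global minimizer over $\lambda>0$ of
$$\mathrm{Cr}(\lambda)=n^{-1}\,\mathrm{RSS}\;\Xi(\operatorname{tr}S/n),$$
where $\Xi(x)$ is $1+2x$ (the $C_p$ of Krivobokova, 2013), $(1-x)^{-2}$ (GCV) or $e^{2x}$ (AIC). The restricted maximum likelihood estimator $\hat\lambda_r$ is any global minimizer of
$$(n-q)\log Y^\top(I-S)Y-\log|I-S|_+,$$
where $|\cdot|_+$ is the product of the nonzero eigenvalues. Both minimizers exist with probability tending to one.

Put $A=A_\lambda=S(I-S)^2$. The derivatives of the two criteria are positive multiples of
$$T_f=Y^\top AY-\tilde\sigma^2\operatorname{tr}(S-S^2),\qquad T_r=Y^\top(S-S^2)Y-\hat\sigma^2(\operatorname{tr}S-q),\tag{4}$$
where $\tilde\sigma^2=n^{-1}\mathrm{RSS}\,\{\Xi'/(2\Xi)\}(\operatorname{tr}S/n)$ and $\hat\sigma^2=Y^\top(I-S)Y/(n-q)$.

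### 3.2 Oracle parameters

The oracle $\lambda_f$ is any minimizer of the exact risk $R=\|(I-S)\mathbf f\|^2+\sigma^2\operatorname{tr}S^2$. Define
$$\bar T_f=\dot R/2=\mathbf f^\top A\mathbf f-\sigma^2\operatorname{tr}(S^2-S^3),\qquad \bar T_r=\mathbf f^\top(S-S^2)\mathbf f-\sigma^2(\operatorname{tr}S^2-q).\tag{5}$$
The likelihood oracle $\lambda_{r|f}$ is the smallest positive zero of $\bar T_r$. Up to a negligible term, this is the equation through which it enters the proofs of Krivobokova (2013).

For a symmetric matrix $\Psi$ let $\omega^2(\Psi)=4\sigma^2\|\Psi\mathbf f\|^2+2\sigma^4\operatorname{tr}\Psi^2$. The standard deviation of $\log\hat\lambda_f$ will be described by the first of the following quantities and estimated by the second:
$$\varsigma_n=\frac{\omega(A)}{\ddot R/2}\bigg|_{\lambda=\lambda_f},\qquad \hat\varsigma_n=\frac{(4\tilde\sigma^2\,Y^\top A^2Y-2\tilde\sigma^4\operatorname{tr}A^2)^{1/2}}{\dot T_f}\bigg|_{\lambda=\hat\lambda_f}.\tag{6}$$

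### 3.3 Limit laws

With $\operatorname{sinc}x=\sin(x)/x$ and $1\le m\le2$, let
$$C_1(q)=\operatorname{sinc}(\pi a)\frac{q}{12q^2-3},$$
$$C_2(q,m)=\operatorname{sinc}(\pi a)\,\frac{(1+a)(2+a)(3+a)+2(1+m)(2-m)(3-m)}{30\,a(1-a)(m+a)^2}.$$
The constant $C_2(q,m)$ is strictly decreasing in $m$, and $C_2(q,2)$ is the constant $C_2(q)$ of Krivobokova (2013). Theorem 3 of that paper consists of the two statements
$$\lambda_{r|f}^{-a/2}(\hat\lambda_r/\lambda_{r|f}-1)\xrightarrow{\mathcal D}\mathcal N\{0,2c(\rho)C_1(q)\},\tag{7}$$
$$\lambda_f^{-a/2}(\hat\lambda_f/\lambda_f-1)\xrightarrow{\mathcal D}\mathcal N\{0,2c(\rho)C_2(q,2)\}.\tag{8}$$
Statement (7) is correct, and it is recovered in the proof of the joint limit below. Statement (8) is replaced by the following result.

**Theorem 1.** *Let (1) and (A1)–(A3) hold. There is a set $\mathcal E\subset\mathbb N$, depending only on $f,\sigma,\rho$ and $q$, with*
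$$\#(\mathcal E\cap[1,N])=O\big(N^{1-1/(8q+2)}\log^4N\big),$$
*such that, as $n\to\infty$ outside $\mathcal E$,*
$$\left(\frac{\hat\lambda_r/\lambda_{r|f}-1}{\{2c(\rho)C_1(q)\lambda_{r|f}^{a}\}^{1/2}},\ \frac{\hat\lambda_f/\lambda_f-1}{\varsigma_n}\right)\xrightarrow{\mathcal D}\mathcal N(0,I_2).\tag{9}$$
*Along the same sample sizes, $\varsigma_n\to0$, $\hat\varsigma_n/\varsigma_n\to1$ in probability, and*
$$\liminf\ \varsigma_n^2\lambda_f^{-a}\ge2c(\rho)C_2(q,2).$$

Recall that $B$ is regularly varying with index $m$ if $B(u\lambda)/B(\lambda)\to u^m$ as $\lambda\to0$, for each $u>0$.

**Theorem 2.** *Let (1) and (A1)–(A3) hold.*

*(a) If $B$ is regularly varying with index $m$, then $1\le m\le2$, Theorem 1 holds with $\mathcal E=\emptyset$, and*
$$\lambda_f^{-a/2}(\hat\lambda_f/\lambda_f-1)\xrightarrow{\mathcal D}\mathcal N\{0,2c(\rho)C_2(q,m)\}.$$

*(b) If $f\in W^{2q}[0,1]$, then $B$ is regularly varying. Its index is $m=(2l+1)/(2q)$, where $l$ is the smallest integer in $[q,2q-1]$ with $\{f^{(l)}(0),f^{(l)}(1)\}\ne(0,0)$. If there is no such $l$, then $m=2$.*

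*(c) Statement (8) holds if and only if $B$ is regularly varying with index $2$.*

The bias exponents in (b) go back to Rice and Rosenblatt (1983) and Utreras (1988). A proof is included because exact asymptotics under (A1) are needed.

The last theorem shows that the exceptional set cannot be dispensed with.

**Theorem 3.** *Let (1), (A1) and (A2) hold. There are a function $f$ satisfying (A3), a set $\mathcal E_0\subset\mathbb N$, numbers $\lambda_n^*>0$ and constants $0<u_1<u_2$ with the following properties.*

*(a) $\#(\mathcal E_0\cap[1,N])\ge N^{1-1/(8q+2)}/\log N$ for infinitely many $N$.*

*(b) As $n\to\infty$ in $\mathcal E_0$, the law of $\hat\lambda_f/\lambda_n^*$ converges to the law with mass $1/2$ at each of $u_1$ and $u_2$.*

Along any infinite subset of $\mathcal E_0$, therefore, $\hat\lambda_f$ is not ratio-consistent for any deterministic sequence, and no centring and scaling gives it a nondegenerate normal limit. Every set $\mathcal E$ for which (9) holds contains all but finitely many elements of $\mathcal E_0$. The function $f$ is a lacunary series. Such signals were used by Szabó et al. (2013) to produce irregular behaviour of empirical Bayes scale estimators.

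## 4 Practical issues

For cubic splines, $q=2$, the exceptional set has $O(N^{17/18}\log^4N)$ elements up to $N$. For $f\in W^4[0,1]$ it is empty, and Theorem 2 gives three cases.

| Behaviour of $f$ at $0$ and $1$ | $m$ | $C_2(2,m)/C_2(2,2)$ |
|---|---|---|
| $f''$ does not vanish at both ends | $5/4$ | $963/260\approx3.70$ |
| $f''$ vanishes at both ends, $f'''$ does not | $7/4$ | $1251/832\approx1.50$ |
| $f''$ and $f'''$ vanish at both ends | $2$ | $1$ |

The first row is the typical one, and $\sin(2\pi x)$ belongs to the second. In these cases the variance advantage of the likelihood selector is larger than (8) suggests.

The index $m$ need not be known, or even exist. By Theorem 1, $\hat\lambda_f\exp(\pm z_{1-\alpha/2}\hat\varsigma_n)$ is a confidence interval for $\lambda_f$ with asymptotic level $1-\alpha$, for each $f$ satisfying (A3) and $n\notin\mathcal E$.

## 5 Conclusion

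Under (A1)–(A3), the $C_p$ selector is asymptotically normal for almost all sample sizes, and $1-1/(8q+2)$ is the exact worst-case exponent of the exceptional set. The optimal power of the logarithm is not determined here. The results are pointwise in $f$. They do not cover random designs or smoothing splines with $k=n$.

## Appendix. Technical details

### A.1 Preliminaries

The letters $c,C$ denote positive constants and $p$ denotes any fixed polynomial. Order symbols are uniform over the stated range of $\lambda$. Let $N$ be the power of two with $N\le n<2N$, and put
$$\Lambda=[\lambda_-,\lambda_+]=[N^{-2/(2+a)},N^{-1/3}],\qquad \eta=N^{-1/(8q+2)},\qquad \delta=(n\lambda)^{-1/2}.$$
On $\Lambda$ one has $\delta\le\eta$ and $\lambda^{1/2}=o(\eta)$. Since $\dot s=-s(1-s)$, each of the classes $s^2p(s)$, $s(1-s)p(s)$ and $s(1-s)^2p(s)$ is closed under differentiation in $t$. Define
$$b=\dot B/2=\sum\theta_j^2s_j(1-s_j)^2,\qquad V=\sum s_j^2,$$
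$$v=-\dot V/2=\sum s_j^2(1-s_j),\qquad D=nb+\sigma^2v.$$

By (3) and dominated convergence, for integers $i\ge0$ and $l\ge1$, as $\lambda\to0$,
$$\sum_j(1-s_j)^is_j^l\sim\frac{\kappa(i,l)}{c(\rho)}\lambda^{-a},\qquad\kappa(i,l)=a\,\mathrm{Beta}(i+a,l-a).\tag{10}$$
In particular $v\sim aV/2$ and $\dot v/v\to-a$. Assumption (A3) means $0<\sum\nu_j\theta_j^2<\infty$, so that $c\lambda^2\le b\le B=o(\lambda)$. Hence, on $\Lambda$,
$$|\dot D|\le CD,\qquad D\ge c(n\lambda^2+\lambda^{-a})\ge c\eta^{-2}.\tag{11}$$

**Lemma 1.** *On $\Lambda$:*

*(a) $\operatorname{tr}\{S^2p(S)\}=\sum s_j^2p(s_j)+O(\delta\lambda^{-a})$;*

*(b) $\mathbf f^\top A\,p(S)\mathbf f=n\sum\theta_j^2s_j(1-s_j)^2p(s_j)+O(\delta D)+o(D^{1/2})$;*

*(c) $\mathbf f^\top(I-S)p(S)\mathbf f=n\lambda\{p(1)|f|^2+o(1)\}$.*

*Moreover, for large $n$:*

*(d) $\max_iS_{ii}\le C\lambda^{-a}/n$ and $\operatorname{tr}S\le C\operatorname{tr}S^2$ for all $\lambda\le1$;*

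*(e) $\mathbf f^\top A_1\mathbf f\ge cn$, and $\operatorname{tr}S_\lambda-q\le C\min(\lambda^{-a},\lambda^{-1})$ for all $\lambda>0$.*

*Proof.* Give $W^q[0,1]$ the Hilbert norm $\|g\|_\lambda^2=\|g\|_H^2+\lambda|g|^2$. For $\lambda\le1$ the standard interpolation inequalities give
$$\|g'\|_H\le C\lambda^{-a}\|g\|_\lambda,\qquad \|g^{(i)}\|_\infty\le C\lambda^{-a(i+1/2)}\|g\|_\lambda\quad(0\le i<q).$$
Identify $\mathbb R^n$, normed by $n^{-1/2}\|\cdot\|$, with the functions in $H$ that are constant on the cells $[Q\{(i-1)/n\},Q(i/n))$. Extend $S$ by zero on their orthogonal complement. Let $Jg$ be the step function with values $g(x_i)$. The cells have length $O(1/n)$, so $\|Jg-g\|_H\le Cn^{-1}\|g'\|_H$.

Let $\Pi g\in\mathcal S$ be the complete spline interpolant, which matches $g$ at the knots and matches $g,\dots,g^{(q-1)}$ at $0$ and $1$. It is classical (Schultz and Varga, 1967) that $(\Pi g)^{(q)}$ is the $L^2$ projection of $g^{(q)}$ onto the splines of degree $q-1$, and that $\|g-\Pi g\|_H\le Ck^{-q}|g-\Pi g|$. Put $P=J\Pi$, and let $\iota:W^q[0,1]\to H$ be the inclusion. For $k^{-2q}\le\lambda\le1$ we have $\|\Pi g\|_\lambda\le C\|g\|_\lambda$, so in operator norm
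$$\|P-\iota\|\le C\delta_*,\qquad\delta_*=k^{-q}\lambda^{-1/2}+n^{-1}\lambda^{-a}.\tag{12}$$
By (A2), $\delta_*\le C\delta$ on $[\lambda_-,1]$.

The form $\|Pg\|_H^2+\lambda|g|^2$ is represented by $M=I-\iota^*\iota+P^*P$. Suppose $\delta_*$ is below a small constant, so that $\|M-I\|\le C\delta_*\le1/2$. The minimizer of $\|y-Pg\|_H^2+\lambda|g|^2$ over $W^q[0,1]$ is $M^{-1}P^*y$. It is a spline, because replacing $g$ by $\Pi g$ preserves $Pg$ and does not increase $|g|$. Hence
$$S=\Gamma\Gamma^*,\qquad\Gamma=PM^{-1/2},\qquad\|\Gamma-\iota\|\le C\delta_*.$$
Since $\iota\iota^*\phi_j=s_j\phi_j$, the ordered eigenvalues of $S$ differ from the $s_j$ by at most $C\delta_*$.

(d) If $\lambda\ge Cn^{-2q}$ with $C$ large, then $\|g\|_\lambda^2\le C(\|Jg\|_H^2+\lambda|g|^2)$. Therefore
$$nS_{ii}=\sup_{g\in\mathcal S}\frac{g(x_i)^2}{\|Jg\|_H^2+\lambda|g|^2}\le C\lambda^{-a}.$$
For smaller $\lambda$ use $S_{ii}\le1$. Thus $\operatorname{tr}S\le C\min(\lambda^{-a},k)$. If $\lambda\ge Ck^{-2q}$ with $C$ large, the eigenvalue comparison shows that at least $c\lambda^{-a}$ eigenvalues of $S$ exceed $1/4$. By monotonicity, $\operatorname{tr}S^2\ge c\min(\lambda^{-a},k)$ for all $\lambda\le1$.

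(a) Use the eigenvalue comparison, (d), and $|s^2p(s)-\tilde s^2p(\tilde s)|\le C(s+\tilde s)|s-\tilde s|$ for $s,\tilde s\in[0,1]$.

(b) Let $r=(I-\iota^*\iota)f$. Then
$$\|r\|_\lambda^2=\lambda\sum\nu_j\theta_j^2(1-s_j)=o(\lambda),\qquad (I-S)Pf=PM^{-1}r.$$
Since $|f-\Pi f|\to0$, we also have $\|Jf-Pf\|_H=O(n^{-1})+o(k^{-q})=o(n^{-1/2})$. So $e=(I-S)Jf$ satisfies
$$\|e-\iota r\|_H=o(n^{-1/2}),\qquad\|\Gamma^*e-\iota^*\iota r\|_\lambda=o(n^{-1/2}).$$
The left side of (b) is $n\langle\Gamma^*e,p(\Gamma^*\Gamma)\Gamma^*e\rangle_\lambda$. Replace $\Gamma^*e$ by $\iota^*\iota r$, whose squared norm is $b$, and $\Gamma^*\Gamma$ by $\iota^*\iota$. This gives the main term, with error $O(\delta nb)+o\{(nb)^{1/2}+1\}$.

(c) Since $\|e\|_H^2=o(\lambda)$, it suffices to take $p=1$. In that case
$$\langle Pf,(I-S)Pf\rangle_H=\langle Mf-r,M^{-1}r\rangle_\lambda=\lambda|f|^2+o(\lambda).$$
Replacing $Pf$ by $Jf$ changes the square root of this by $o(n^{-1/2})=o(\lambda^{1/2})$.

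(e) At $\lambda=1$, $S\to\iota\iota^*$ in norm and $Jf\to f$. So $n^{-1}\mathbf f^\top A_1\mathbf f\to b(1)>0$, and the eigenvalues $s$ of $S_1$ other than the first $q$ are at most $1-c$. The corresponding eigenvalues of $S_\lambda$ are $s/\{s+\lambda(1-s)\}\le Cs/\lambda$. Combine this with (d). $\square$

For symmetric $\Psi$ write $Z(\Psi)=Y^\top\Psi Y-\mathrm E(Y^\top\Psi Y)$. The moment assumption gives $\operatorname{var}(\epsilon^\top\Psi\epsilon)\le C\operatorname{tr}\Psi^2$ and $\operatorname{var}Z(\Psi)\le C\omega^2(\Psi)$.

**Lemma 2.** *(a) For each integer $l\ge1$, $\epsilon^\top S^l\epsilon=\sigma^2\operatorname{tr}S^l\,\{1+o_p(1)\}$ on $(0,\lambda_+]$.*

*(b) The quantities $\mathrm{RSS}/n$, $\tilde\sigma^2$ and $\hat\sigma^2$ are $\sigma^2+o_p(1)$ on $(0,\lambda_+]$. On $\Lambda$ they are $\sigma^2+O_p(\lambda^{1/2})$, with derivatives $O_p(\lambda^{1/2})$.*

*(c) $Z\{Ap(S)\}$ is $O_p(\eta D)$ on $\Lambda$. It is $O_p(D^{1/2})$ on deterministic subintervals of $\Lambda$ of bounded length in $t$.*

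*Proof.* (a) Both sides are monotone in $\lambda$ and extend continuously to $\lambda=0$. Fix $\alpha>0$. Take a grid that starts at $\lambda_+$, on which $\operatorname{tr}S^l$ grows by factors $1+\alpha$, and add the point $0$. By Chebyshev's inequality, the probability that the relative error exceeds $\alpha$ at some grid point is $O(\alpha^{-3}/\operatorname{tr}S_{\lambda_+}^l)\to0$. Monotonicity extends the bound between grid points.

(b) By Lemma 1(c) and monotonicity, $\mathbf f^\top(I-S)\mathbf f\le Cn\max(\lambda,\lambda_-)$. Also $\|\epsilon\|^2/n=\sigma^2+O_p(n^{-1/2})$. Part (a) and the Cauchy–Schwarz inequality then give, for $l\ge1$,
$$n^{-1}Y^\top(I-S)^lY=\sigma^2+O_p\{\max(\lambda,\lambda_-)^{1/2}+\operatorname{tr}S/n\}.$$
Here $\operatorname{tr}S/n\le(k+2q)/n\to0$, and $\operatorname{tr}S/n\le C\lambda^{1/2}$ on $\Lambda$. The derivative of $(I-S)^l$ is $l\{(I-S)^l-(I-S)^{l+1}\}$. The factor involving $\Xi$ is $1+O(\operatorname{tr}S/n)$, with derivative $O(\operatorname{tr}S/n)$.

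(c) By Lemma 1, $Z=Z\{Ap(S)\}$ and $\dot Z$ both have variance $O(D)$. On a $t$-interval $U$ of length between one and two, $\sup_UZ^2\le C\int_U(Z^2+\dot Z^2)$. By (11), $\mathrm E\sup_U(Z/D)^2\le C/\max_UD$. Summing over a partition of $\log\Lambda$ and using (11) again gives two geometric series with total $O(\eta^2)$. $\square$

It follows from (4), (5) and Lemma 2(b) that on $\Lambda$
$$T_f=\bar T_f+Z(A)+o_p(\lambda^{-a/2}),\qquad T_r=\bar T_r+Z(S-S^2)+o_p(\lambda^{-a/2}).\tag{13}$$
Put $\mathcal T=nb-\sigma^2v$. Since $D^{1/2}\le C\eta D$, Lemmas 1 and 2 also give
$$\bar T_f=\mathcal T+O(\eta D),\qquad T_f=\mathcal T+O_p(\eta D).\tag{14}$$
Both (13) and (14) remain true, with the same error terms, after one differentiation in $t$.

**Lemma 3.** *With probability tending to one, $\hat\lambda_f$ and $\hat\lambda_r$ exist and lie in the interior of $\Lambda$. For large $n$, $\lambda_f$ exists and lies there too, and $\bar T_r<0$ on $(0,\lambda_-]$.*

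*Proof.* Comparing eigenvalues gives $S-S^2\ge A_\lambda\ge\min(\lambda^2,\lambda^{-1})A_1$. By Lemma 1(e) and $\epsilon^\top A_1\epsilon=O_p(1)$, we have $Y^\top A_1Y\ge cn$ with probability tending to one. The subtracted terms in (4) and (5) are $O_p\{\min(\lambda^{-a},\lambda^{-1})\}$. Since $n\lambda_+^{2+a}\to\infty$, the functions $T_f$, $T_r$ and $\bar T_f$ are positive on $[\lambda_+,\infty)$ with probability tending to one.

Now let $\lambda\le\lambda_-$ and $\mu=2\lambda_-$. Then $\mathbf f^\top(I-S_\mu)\mathbf f=O(n\mu)=o(\mu^{-a})=o(\operatorname{tr}S_\lambda)$. The matrices commute, and $0\le(I-S_\mu)^2-(I-S_\lambda)^2\le2S_\lambda(I-S_\mu)$. Hence
$$|\mathbf f^\top\{(I-S_\mu)^2-(I-S_\lambda)^2\}\epsilon|\le2\|(I-S_\mu)\mathbf f\|\,\|S_\lambda\epsilon\|=o_p(\operatorname{tr}S_\lambda).$$
By Lemma 2(b), $n\,\mathrm{Cr}=\mathrm{RSS}+2\sigma^2\operatorname{tr}S\,\{1+o_p(1)\}$. Lemmas 2(a) and 1(d) now yield
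$$n\{\mathrm{Cr}(\lambda)-\mathrm{Cr}(\mu)\}=\sigma^2(\operatorname{tr}S_\lambda^2-\operatorname{tr}S_\mu^2)+o_p(\operatorname{tr}S_\lambda^2).$$
This is positive for all $\lambda\le\lambda_-$ with probability tending to one, because $\operatorname{tr}S_\mu^2/\operatorname{tr}S_\lambda^2\le2^{-a}+o(1)$. The same expansion holds for $R(\lambda)-R(\mu)$.

Finally, $|\mathbf f^\top(S-S^2)\epsilon|\le\|(I-S)\mathbf f\|\,\|S\epsilon\|$. The same bounds therefore show that $T_r$ and $\bar T_r$ equal $-\sigma^2\operatorname{tr}S^2\{1+o_p(1)\}$ on $(0,\lambda_-]$. $\square$

Call a sequence of deterministic symmetric matrices $\Psi$ *admissible at* $\lambda\in\Lambda$ if
$$0\le\Psi\le CS_\lambda,\qquad\mathbf f^\top\Psi\mathbf f\le C\lambda^{-a},\qquad\omega^2(\Psi)\ge c\lambda^{-a}.$$

**Lemma 4.** *If $\Psi_1$ is admissible at $\lambda_1$, then $Z(\Psi_1)/\omega(\Psi_1)\xrightarrow{\mathcal D}\mathcal N(0,1)$. If in addition $\Psi_2$ commutes with $\Psi_1$ and is admissible at $\lambda_2=o(\lambda_1)$, the two standardized forms converge jointly to $\mathcal N(0,I_2)$.*

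*Proof.* Let $\Psi=c_1\Psi_1/\omega(\Psi_1)+c_2\Psi_2/\omega(\Psi_2)$ with $c_1^2+c_2^2=1$; for the first claim take $c_2=0$. Both $\operatorname{tr}(\Psi_1\Psi_2)$ and $\mathbf f^\top\Psi_1\Psi_2\mathbf f$ are $O(\lambda_1^{-a})$, so $\omega(\Psi)\to1$. Also $\|\Psi\|\to0$. Lemma 1(d) and the inequality $(\Psi_l\mathbf f)_i^2\le(\Psi_l)_{ii}\,\mathbf f^\top\Psi_l\mathbf f$ give
$$\sum_i\Psi_{ii}^2+\max_i(\Psi\mathbf f)_i^2=O(\lambda_-^{-a}/n)\to0.$$
Thus the diagonal part $\sum\Psi_{ii}(\epsilon_i^2-\sigma^2)$ of $Z(\Psi)$ is negligible. The rest is a multilinear polynomial of degree two in the $\epsilon_i/\sigma$. The influence of the $i$th variable, that is, the sum of the squared coefficients of the monomials containing it, is at most $C\{(\Psi\mathbf f)_i^2+\|\Psi\|^2\}\to0$.

We use Theorem 2.1 of Mossel et al. (2010). It applies to multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. It states that the Kolmogorov distance to the same polynomial in Gaussian variables tends to zero with the largest influence. So the errors may be taken Gaussian.

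Restore the diagonal and diagonalize $\Psi$. Then $Z(\Psi)$ is a sum of independent terms $\alpha_j(\xi_j^2-1)+\beta_j\xi_j$ with standard normal $\xi_j$. Its variance tends to one, and its cumulant of order $l\ge3$ is $O(\|\Psi\|^{l-2})\to0$. The Cramér–Wold device finishes the proof. $\square$

### A.2 The exceptional set

Treat the sample size as a continuous variable $y$, and put
$$\mathcal R_y=yB+\sigma^2V,\qquad G=\frac b{\sigma^2v},\qquad\text{so that}\quad\dot{\mathcal R}_y=2\sigma^2v\,(yG-1).$$
Let $N$ be large and $y\in[N/2,4N]$. Then $\dot{\mathcal R}_y<0$ on $(0,\lambda_-]$, since $b=o(\lambda)$. Also $\dot{\mathcal R}_y>0$ on $[\lambda_+,\infty)$, by the first argument in the proof of Lemma 3. So the smallest minimizer $\tau(y)$ of $\mathcal R_y$, as a function of $t$, exists, lies inside $\log\Lambda$, and satisfies $yG\{\tau(y)\}=1$.

We use the following comparison principle. If $\dot F_1>\dot F_2$ on an interval, then any minimizers $t_1$ of $F_1$ and $t_2$ of $F_2$ satisfy $t_1\le t_2$. Indeed, $t_1>t_2$ would give $0\ge F_1(t_1)-F_1(t_2)>F_2(t_1)-F_2(t_2)\ge0$. Together with $yG\{\tau(y)\}=1$, this shows that $\tau$ is strictly decreasing. Set
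$$h=(\log N)^{-1/2},\qquad w=\eta/h,\qquad U_n=[\tau(ne^{w}),\tau(ne^{-w})].$$

**Lemma 5.** *$\log\lambda_f\in U_n$ for all large $n$, and $\mathrm P(\log\hat\lambda_f\in U_n)\to1$ as $n\to\infty$ through all integers.*

*Proof.* Let $F=n\sigma^2\log\mathrm{Cr}$. By (14) and Lemma 2(b),
$$\dot F=2T_f\,n\sigma^2/\mathrm{RSS}=2\mathcal T+O_p(\eta D)\quad\text{on }\Lambda.\tag{15}$$
The derivative of $e^{-w/2}\mathcal R_{ne^w}$ is $2(e^{w/2}nb-e^{-w/2}\sigma^2v)\ge2\mathcal T+wD/2$. Similarly, the derivative of $e^{w/2}\mathcal R_{ne^{-w}}$ is at most $2\mathcal T-wD/2$. Since $w/\eta\to\infty$, $\dot F$ lies strictly between these two derivatives on all of $\Lambda$, with probability tending to one. Apply Lemma 3 and the comparison principle. The same argument applies to $R$, by (14). $\square$

**Lemma 6.** *There is a set $\mathcal E$, of the size stated in Theorem 1 and depending only on $G$ and $q$, such that as $n\to\infty$ outside $\mathcal E$,*
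$$|U_n|\to0,\qquad\sup_{U_n}|n\dot G/\gamma_n-1|\to0,\qquad\gamma_n/w\to\infty\tag{16}$$
*for suitable numbers $\gamma_n>0$.*

*Proof.* First, $G$ extends to a bounded holomorphic function on $\{\operatorname{Re}t<0,\ |\operatorname{Im}t|<1/4\}$. To see this, let $u=e^t\nu_j\ne0$. Then $|1+u|\asymp1+|u|$, and $\arg(1+u)$ lies between $0$ and $\arg u$. So the series for $b$ and $v$ converge locally uniformly, and $|b|\le C$. Each term $u/(1+u)^3$ of $v$ has argument in $[-1/2,1/2]$, whence $\operatorname{Re}v(t)\ge c\,v(\operatorname{Re}t)\ge c$.

Cut $\log\Lambda$ into $O(\log N)$ intervals of length at most $1/8$. By Cauchy's estimates, on each of them $N\dot G$ is within $1/N$ of a real Taylor polynomial $\tilde G$ of degree $O(\log N)$, and $|\tilde G|\le CN$. Where $\tilde G$ is not constant, cut further at every point at which it takes one of the values $w(1+h)^j$, $j=0,1,\dots$. Only $O(h^{-1}\log N)$ of these values can be attained. Finally, add $O(h^{-1}\log N)$ cuts so that all pieces have length at most $h$. The total number of cuts is $O(h^{-1}\log^3N)$.

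Put $n\in[N,2N)$ into $\mathcal E$ if $U_n$ contains a cut. If $n'>ne^{2w}$ is in the same block, then $U_n$ and $U_{n'}$ are disjoint, because $\tau$ is strictly decreasing. So each cut accounts for $O(Nw)$ integers, and
$$\#(\mathcal E\cap[N,2N))=O(Nw\,h^{-1}\log^3N)=O(N\eta\log^4N).$$
Summing over dyadic blocks gives the stated size.

If $n\notin\mathcal E$, then $U_n$ lies inside one piece, so $|U_n|\le h$. Across $U_n$ the function $NG$ increases by $(N/n)(e^w-e^{-w})\ge w$. Hence $N\dot G\ge w/h$ at some point of $U_n$, and $\tilde G>w$ at that point. As $U_n$ contains no cut, $\tilde G$ stays between two consecutive levels $w(1+h)^j$ and $w(1+h)^{j+1}$ throughout $U_n$. Since $1/N=o(w)$, (16) follows. $\square$

### A.3 Proofs of the theorems

**Proof of Theorem 1.**

*The likelihood selector.* For $\Psi=S(I-S)p(S)$, Lemmas 1(c) and 2(a) give $|\mathbf f^\top\Psi\epsilon|\le C\|(I-S)\mathbf f\|\,\|S\epsilon\|=o_p(n\lambda+\lambda^{-a})$. Hence $Z(\Psi)=o_p(n\lambda+\lambda^{-a})$ on $\Lambda$. By (13) and Lemma 1,
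$$T_r=n\lambda|f|^2-\sigma^2V+o_p(n\lambda+\lambda^{-a}),\qquad\dot T_r=n\lambda|f|^2+a\sigma^2V+o_p(n\lambda+\lambda^{-a}),$$
and the same holds for $\bar T_r$. With Lemma 3 and (10), this shows that $\lambda_{r|f}\asymp n^{-1/(1+a)}$ and $\hat\lambda_r/\lambda_{r|f}\to1$ in probability.

At $\lambda_{r|f}$ the matrix $A_r=S-S^2$ is admissible. Since $\|A_r\mathbf f\|^2=o(n\lambda_{r|f})$, we have $\omega^2(A_r)\sim2\sigma^4\kappa(2,2)\lambda_{r|f}^{-a}/c(\rho)$. The mean value theorem and (13) give
$$\log\frac{\hat\lambda_r}{\lambda_{r|f}}=-\frac{\omega(A_r)}{(1+a)\sigma^2V(\lambda_{r|f})}\left\{\frac{Z(A_r)}{\omega(A_r)}+o_p(1)\right\}.\tag{17}$$
Since $\kappa(2,2)/\{(1+a)\kappa(0,2)\}^2=C_1(q)$, Lemma 4 gives (7) along all $n$.

*The $C_p$ selector.* Let $n\to\infty$ along any sequence on which (16) holds. On $U_n$ the function $nG$ increases from $e^{-w}$ to $e^w$. Therefore $D\asymp v\asymp\lambda_f^{-a}$ there, and
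$$\dot{\mathcal T}=\sigma^2v\,n\dot G+\sigma^2\dot v\,(nG-1)=\sigma^2v(\lambda_f)\gamma_n\{1+o(1)\}.$$
Since $\eta=o(\gamma_n)$, (14) shows that $\ddot R/2$ and $\dot T_f$ both equal $\sigma^2v(\lambda_f)\gamma_n\{1+o_p(1)\}$ on $U_n$.

The matrix $A_f=A_{\lambda_f}$ is admissible at $\lambda_f$, and $\omega^2(A_f)\asymp\lambda_f^{-a}$. By Lemma 5, the mean value theorem, (13) and $\bar T_f(\lambda_f)=0$,
$$\log\frac{\hat\lambda_f}{\lambda_f}=-\varsigma_n\left\{\frac{Z(A_f)}{\omega(A_f)}+o_p(1)\right\}.\tag{18}$$
By (11), $\varsigma_n\asymp\lambda_f^{a/2}/\gamma_n\le C\eta/\gamma_n\to0$.

Moreover, $\lambda_f^{-a}\asymp nb(\lambda_f)=o(n\lambda_f)$, so $\lambda_{r|f}=o(\lambda_f)$. Now (9) follows from (17), (18), Lemma 4 and the delta method.

*The variance.* By Lemma 2, $4\tilde\sigma^2Y^\top A^2Y-2\tilde\sigma^4\operatorname{tr}A^2=\omega^2(A)+o_p(D)$ on $U_n$. The function $\omega^2(A)$ varies by $O(|U_n|D)$ there. Together with the expansion of $\dot T_f$, this gives $\hat\varsigma_n/\varsigma_n\to1$ in probability.

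Put $\beta=\dot b/b$ and $b_2=\sum\theta_j^2s_j^2(1-s_j)^4$. At $\lambda_f$, Lemma 1 and (10) give
$$\ddot R/2=\sigma^2v\{\beta+a+o(1)\},\qquad\omega^2(A)=\sigma^4v\left\{\frac{2\kappa(4,2)}{\kappa(1,2)}+\frac{4b_2}b+o(1)\right\}.$$
Here $\kappa(1,2)=a(1-a)/\{2\operatorname{sinc}(\pi a)\}$ and $\kappa(4,2)/\kappa(1,2)=(1+a)(2+a)(3+a)/60$. Hence
$$\varsigma_n^2\lambda_f^{-a}=2c(\rho)\operatorname{sinc}(\pi a)\,\frac{(1+a)(2+a)(3+a)+120\,b_2/b+o(1)}{30\,a(1-a)\{\beta+a+o(1)\}^2}\bigg|_{\lambda=\lambda_f}.\tag{19}$$
The term in braces in the denominator is positive, and
$$2-\beta=3b^{-1}\sum\theta_j^2s_j(1-s_j)^3>0.\tag{20}$$
This proves the lower bound. $\square$

**Proof of Theorem 2.**

(a) The bounds $c\lambda^2\le B=o(\lambda)$ force $1\le m\le2$. The functions $z\mapsto B(t+z)/B(t)$ are holomorphic and uniformly bounded on $|z|<1/4$. As $t\to-\infty$ they converge to $e^{mz}$ for real $z$. By Vitali's theorem, the $j$th $t$-derivative of $B$, divided by $B$, tends to $m^j$ for every $j$.

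Thus $\beta\to m$ and $\dot G/G\to m+a$. Since $\log(nG)$ equals $-w$ and $w$ at the ends of $U_n$, we get $|U_n|=O(w)$. So (16) holds along all $n$ with $\gamma_n=m+a$, and the proof of Theorem 1 applies with $\mathcal E=\emptyset$.

Let $B_i=\sum\theta_j^2(1-s_j)^i$, so that $B_2=B$ and $B_{i+1}=B_i-\dot B_i/i$. It follows that $B_{i+1}/B\to\prod_{l=2}^i(1-m/l)$. Therefore
$$\frac{b_2}b=\frac{B_4-2B_5+B_6}{B_2-B_3}\longrightarrow\frac{(1+m)(2-m)(3-m)}{60}.$$
Insert this in (19).

(b) Integration by parts gives
$$\mathcal L(g):=\int_0^1f^{(q)}g^{(q)}=(-1)^q\int_0^1f^{(2q)}g+\sum_{j=q}^{2q-1}(-1)^{j-q}\big[f^{(j)}g^{(2q-1-j)}\big]_0^1.$$
If all boundary terms vanish, then $\nu_j\theta_j=(-1)^q\langle f^{(2q)}/\rho,\phi_j\rangle_H$ is square summable. Hence $B\sim\lambda^2\sum\nu_j^2\theta_j^2$.

Otherwise put $i=2q-1-l$. The function $r$ in the proof of Lemma 1 satisfies $\langle r,g\rangle_\lambda=\lambda\mathcal L(g)$. So $\|r\|_\lambda/\lambda$ is the dual norm $\|\mathcal L\|_*$ with respect to $\|\cdot\|_\lambda$. By the interpolation inequalities, $\mathcal L$ differs from
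$$\mathcal L_0(g)=\alpha_0g^{(i)}(0)+\alpha_1g^{(i)}(1),\qquad(\alpha_0,\alpha_1)\ne(0,0),$$
by a functional of dual norm $o(\lambda^{-a(i+1/2)})$. We show that $\lambda^{a(2i+1)}\|\mathcal L_0\|_*^2$ has a finite positive limit.

For $L\ge1$ and $z>0$, let $K_L(z)$ be the supremum of $g^{(i)}(0)^2$ subject to $\int_0^L[zg^2+\{g^{(q)}\}^2]\le1$. Let $K_L^0(z)$ be the same supremum over functions vanishing near $L$. Consider the two end intervals of length $L\lambda^a$, rescaled by $\lambda^a$. Restricting the norm to these intervals bounds the upper limit by $\alpha_0^2K_L\{\rho(0)\}+\alpha_1^2K_L\{\rho(1)\}$. Using test functions supported in them bounds the lower limit from below by the same expression with $K_L^0$.

Now $K_L$ decreases in $L$ and $K_L^0$ increases. Multiplication by a smooth cutoff $\chi(\cdot/L)$, together with the interpolation inequalities, gives $K_L^0\le K_L\le(1+C/L)K_L^0$. So the two have a common finite positive limit, as required.

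Consequently $\|r\|_\lambda^2\sim\mathrm{const}\,\lambda^m$ with $m=2-a(2i+1)=(2l+1)/(2q)>1$. We have $\|r\|_\lambda^2=\sum\theta_j^2(\lambda\nu_j)^2/(1+\lambda\nu_j)$, and its $t$-derivative is $\|r\|_\lambda^2+B$. Vitali's theorem, used as in (a), gives $B\sim(m-1)\|r\|_\lambda^2$.

(c) Sufficiency is contained in (a). Suppose that (8) holds. Then Theorem 1, (19) and (20) force $\beta(\lambda_f)\to2$ outside $\mathcal E$. For large $i$ choose $n_i\in[2^i,2^{i+1})\setminus\mathcal E$, and put $t_i=\tau(n_i)\in U_{n_i}$. The $t_i$ decrease to $-\infty$.

By (20), $\log(2-\beta)$ has a bounded $t$-derivative. So $\beta\to2$ uniformly on $[t_i,t_i+L]$ for each fixed $L$. This gives $B(t_i+L)-B(t_i)\sim b(t_i)(e^{2L}-1)$. Also $n_{i-1}b(t_i)\ge\sigma^2v(t_i)/4\ge cV(t_i)$. Hence, for a sufficiently large fixed $L$ and all large $i$,
$$n_{i-1}\{B(t_i+L)-B(t_i)\}>\sigma^2V(t_i).$$
As $B$ is increasing, $\mathcal R_{n_{i-1}}(t)>\mathcal R_{n_{i-1}}(t_i)$ for all $t\ge t_i+L$. Therefore $t_{i-1}\le t_i+L$, and the intervals $[t_i,t_i+L]$ cover a half-line. So $\beta\to2$ as $\lambda\to0$. Thus $b$, and with it $B=2\int_{-\infty}^tb$, is regularly varying with index two. $\square$

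**Proof of Theorem 3.**

*The function.* Let $K=20000$. Choose eigenvalues $\mu_l=\nu_{j_l}$ with $\log\mu_1\ge(1+K)^2$ and $\log\mu_{l+1}\ge(1+K)^2\log\mu_l$, and put
$$f=\sum_{l\ge1}(1+K)^{l/2}\mu_l^{-1}\phi_{j_l}.$$
Then (A3) holds, and
$$b(\lambda)=\lambda^2\sum_l(1+K)^l(1+\lambda\mu_l)^{-3}.$$
For small $\lambda$ this is of order $\lambda^2(1+K)^{l(\lambda)}$, where $l(\lambda)=\#\{l:\lambda\mu_l\le1\}$. Since $\mu_{l+1}/\mu_l\ge1+K$, it follows that
$$G(\lambda')/G(\lambda)\ge c\,\lambda'/\lambda\qquad\text{for all sufficiently small }\lambda\le\lambda'.\tag{21}$$

*The limiting risk.* Write $\lambda=u/\mu_l$, $v_0=\kappa(1,2)/c(\rho)$ and $X_l=\sigma^2v_0K(1+K)^{-l}\mu_l^{2+a}$. As $l\to\infty$, locally uniformly in $u>0$ and for $\xi>0$,
$$\frac{\dot{\mathcal R}_{\xi X_l}}{2\sigma^2v_0\mu_l^a}\longrightarrow u^{-a}\{\xi g(u)-1\},\qquad g(u)=u^{2+a}\{1+K(1+u)^{-3}\}.$$
Let $r_\xi$ be a primitive of the limit with respect to $\log u$.

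The sign of $g'(u)$ is that of $(2+a)(1+u)^4+K\{2+a-(1-a)u\}$. This expression is strictly convex, positive at $0$ and at infinity, and negative at $u=6$. So $g$ increases from zero, then decreases, then increases to infinity.

When $1/\xi$ lies between the two local extreme values of $g$, the function $r_\xi$ has exactly two local minima. The height of the right one minus that of the left one is continuous and strictly increasing in $\xi$, and it changes sign. Hence, for some $\xi_*$, the function $r_{\xi_*}$ has exactly two global minimizers $u_1<u_2$.

Fix disjoint compact intervals $I_1,I_2\subset(0,\infty)$ containing $u_1,u_2$ in their interiors. The difference $\min_{I_2}r_\xi-\min_{I_1}r_\xi$ changes sign strictly at $\xi_*$. By the intermediate value theorem there are $y_l\sim\xi_*X_l$ such that, in the variable $u$,
$$\min_{I_1}\mathcal R_{y_l}=\min_{I_2}\mathcal R_{y_l}.\tag{22}$$

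*The sample sizes.* Let $\mathcal E_0$ be the union, over large $l$, of the blocks $\{n:|n/y_l-1|\le\mu_l^{-a/2}/l\}$. On the $l$th block set $\lambda_n^*=1/\mu_l$. We have $\mu_l^{a/2}\asymp\{(1+K)^ly_l\}^{1/(8q+2)}$ and $l(1+K)^l=o(\log y_l)$. Counting the $l$th block therefore proves (a), with $N=\lceil2y_l\rceil$.

*The limit law.* Let $n$ lie in the $l$th block. Then $1/\mu_l=n^{-1/(2+a)+o(1)}$, and $nG(1/\mu_l)\asymp1$. By Lemma 3 and (14), $nG(\hat\lambda_f)\to1$ in probability. So (21) confines $\mu_l\hat\lambda_f$, with probability tending to one, to a fixed compact interval in $(0,\infty)$. We may assume that this interval contains $I_1\cup I_2$.

On this interval $D\asymp\mu_l^a$. The quantities $\delta D$, $\lambda^{1/2}D$ and $|n-y_l|\,b$ are all $o(\mu_l^{a/2})$. Lemmas 1 and 2 and (13) thus sharpen (15) to
$$\dot F=\dot{\mathcal R}_{y_l}+2Z(A_\lambda)+o_p(\mu_l^{a/2}),\qquad Z(A_\lambda)=O_p(\mu_l^{a/2}).\tag{23}$$
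In particular $\mu_l^{-a}\dot F$ converges uniformly, in probability, to a positive multiple of $\dot r_{\xi_*}$. So the distance from $\mu_l\hat\lambda_f$ to $\{u_1,u_2\}$ tends to zero in probability. For the same reason, the minimizers of $F$ and of $\mathcal R_{y_l}$ over $I_i$ converge to $u_i$.

By (23), $F-\mathcal R_{y_l}$ is Lipschitz in $t$ with constant $O_p(\mu_l^{a/2})$. Therefore
$$\min_{I_i}F=\min_{I_i}\mathcal R_{y_l}+(F-\mathcal R_{y_l})(u_i/\mu_l)+o_p(\mu_l^{a/2}),\qquad i=1,2.$$
Subtracting these two equations and using (22) and (23),
$$\min_{I_2}F-\min_{I_1}F=Z(\Psi)+o_p(\mu_l^{a/2}),\qquad\Psi=2\int_{u_1/\mu_l}^{u_2/\mu_l}A_\lambda\,\frac{d\lambda}\lambda.$$
The matrix $\Psi$ commutes with $A_{1/\mu_l}$ and lies between two positive constant multiples of it. So it is admissible at $1/\mu_l$. By Lemma 4, the difference of the two minima takes each sign with probability tending to $1/2$. This proves (b). $\square$

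## References

Birman, M. Sh. and Solomyak, M. Z. (1980). *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. American Mathematical Society, Providence.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, 31:377–403.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.*, 83:86–95.

Kou, S. C. (2004). From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression. *Ann. Statist.*, 32:2444–2468.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Stat. Soc. Ser. B*, 75:725–741. Numbering refers to the version of 12 October 2012.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14:1101–1112.

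Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.*, 12:1215–1230.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.*, 11:141–156.

Schultz, M. H. and Varga, R. S. (1967). L-splines. *Numer. Math.*, 10:345–369.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.*, 12:219–238.

Speckman, P. and Sun, D. (2001). Asymptotic properties of smoothing parameter selection in spline smoothing. Technical report, University of Missouri.

Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 7:991–1018.

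Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321.

Utreras, F. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory*, 54:235–249.

van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Ann. Statist.*, 20:1647–1657.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515.
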